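# Active Learning for Successor Models

Claude

*Autonomous unpublished manuscript*

**Abstract—** A labeled dataset usually outlives the model for which it was collected. We study active learning (AL) when the target models are revealed one at a time, each must be trained before the next is seen, and all labels are kept. Our main result is an agnostic learner that trains $k$ such models, each with at most $e^d$ hypotheses and best error at most $\nu$, to excess error $\varepsilon$ with
$$O\big(\nu^2\varepsilon^{-2}(d+\log k)\log(1/\nu)\big)+\tilde O(d/\varepsilon)$$
queries in total. For up to $e^{O(d)}$ unknown models, the leading term is that of one known model times $\log(1/\nu)$, and we prove that this factor is necessary. The learner applies to multi-class classification, regression and structured prediction. We also compare, sequence by sequence, with the best learner that knows all models in advance. For least squares, the optimal ratio of the query costs at high accuracy is exactly 2. When the target lies in a known class $\mathcal H$, it is $\log|\mathcal H|$ up to logarithmic factors. Neither ratio depends on the number of models.

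**Index Terms—** Active learning, query complexity, sample reusability, online algorithms.

## 1 Introduction

Active learning saves labels by asking for those that matter to a particular model. The resulting dataset is therefore tied to that model. Lowell, Lipton and Wallace [22] found that a *successor* model, trained on data acquired for its predecessor, often does no better than with random labels. Since models are replaced far more often than datasets, they identified this as an obstacle to deploying AL.

Huang, Li and Tang [17] asked whether one actively queried set can train several target models. In the realizable case they reduced the problem to learning the union of the hypothesis spaces. In the agnostic case their DIAM method needs about $\sum_t\theta_t d\nu^2/\varepsilon^2$ queries, where $\theta_t$ is the disagreement coefficient of model $t$. Running the optimal single-model learner of Hanneke [12] separately for each model gives $kd\nu^2/\varepsilon^2$. Passive learning needs about $d\nu/\varepsilon^2$ labels, and these serve every model. Hence neither active bound improves on random sampling once $k\ge1/\nu$.

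Moreover, the method of [17] needs the full list of models before its first query, whereas the successors of [22] do not yet exist at that time. This leads to the question: "*Can actively queried labels keep their advantage over random labels for models that are unknown when the querying begins?*"

In this paper we show that they can. When a new model arrives, our learner tests whether the stored labels already suffice for it. If they do not, the learner samples more densely where that model departs from a fixed reference predictor. A test can fail only if this region carries a large share of the errors of the reference. These errors have small total mass, so the number of repairs is bounded independently of the number of models. The main difficulty is that all tests must reuse one small sample, to which the sampling density is itself being fitted. We resolve it with randomized tests and an insertion argument for Poisson processes.

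Our contributions are as follows.

1) We give an agnostic learner whose total cost for $k$ successor models is $\tilde O(d\nu^2/\varepsilon^2+d/\varepsilon)$, the worst-case cost of a single model. It works for every bounded loss whose square root is a metric. This is our main result (Theorem 3).
2) We prove a lower bound that matches its leading term up to a constant when $\log k\lesssim d$. Not knowing the models costs a factor $\Theta(\log(1/\nu))$ (Theorem 4).
3) For least squares on arbitrary representations, we give a leverage-score rule that asymptotically uses at most twice the labels of the best learner that knows all models. The constant 2 is optimal (Theorem 5).
4) In the realizable case, we show that the corresponding ratio is $\log|\mathcal H|$ up to logarithmic factors. Here, knowing the models can save exponentially many labels (Theorems 1 and 2).

The results concern labels and not running time. The sequence of models is arbitrary and may depend on the data distribution, but it does not react to the random choices of the learner. Remark 3 relaxes this restriction in part.

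Section 2 reviews related work. Section 3 defines the problem and treats the realizable case. Section 4 presents the agnostic method, its analysis and the lower bound. Section 5 treats regression, and Section 6 concludes.

## 2 Related Work

### 2.1 Reusing Labels Across Models

The reuse of actively acquired labels has been studied mostly by experiment [22], [24]. The query complexity of a known list of models was introduced in [17]. Huang *et al.* [16] serve several known representations by sampling with their maximum Lewis weights, whose sum can grow linearly in $k$. For stationary kernels on an interval, Avron *et al.* [2] give one sampling distribution for all kernels, and Meyer and Musco [23] use it to tune hyperparameters. Zhang and Zhou [25] study one hypothesis space under several distributions. In these works the models, or a structured family containing them, are known beforehand.

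### 2.2 Active Learning

For one model, $\Omega(d\nu^2/\varepsilon^2)$ queries are necessary [5]. Hanneke [12] matched this leading term by isolating regions of high variance and giving them additional queries. His is the closest earlier result to Theorem 3, and our repairs follow the same principle.

We borrow several other ideas. Elimination in rounds goes back to [3]. Correcting a reference predictor by importance sampling is the difference estimator of survey sampling [7], [26]. Enforcing variance constraints by coordinate ascent appears in [1], [18]. Our randomized tests are inspired by differentially private algorithms that charge each data point only for the updates that involve it [11], [19], and by the link between privacy and generalization [9].

Section 3.2 combines the halving method of Hegedüs [15], a comparison with a reference model in the style of [10], and online covering [6]. In Section 5, the square-root form of the design is classical for a known list of objectives [4], and the telescoping step resembles the analysis of AdaGrad [8].

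## 3 Query Complexity of Known Models and Successor Models

### 3.1 Notations and Definitions

Let $\mathcal D$ be an unknown distribution of examples $z=(x,y)\in\mathcal X\times\mathcal Y$. Unlabeled data are free: the marginal $\mathcal D_X$ is known, and the learner may query the label of any point in an unlimited i.i.d. pool. A deterministic target $y=h^*(x)$ is a special case.

The loss is a function $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ such that $\sqrt\ell$ is a pseudometric. This includes the bounded squared loss and every metric bounded by 1, such as the 0-1 loss with any number of classes, the normalized Hamming loss and the Jaccard loss.

For $h:\mathcal X\to\mathcal Y$, let $\mathrm{err}(h)=\mathbb E\,\ell(h(x),y)$. A model is a hypothesis space $\mathcal C_t$, with best error $\nu_t=\min_{h\in\mathcal C_t}\mathrm{err}(h)$. We write
$$\mathcal C_t(\varepsilon)=\{h\in\mathcal C_t:\mathrm{err}(h)\le\nu_t+\varepsilon\}$$
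and call its members $\varepsilon$-*good*. The disagreement region $\mathrm{DIS}(V)$ is the set of points on which two members of $V$ differ.

We write $\mathrm{Log}(a)=\max\{\ln a,1\}$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ hides powers of $\mathrm{Log}(k/(\varepsilon\delta))$.

**Definition 1** (Joint and successor learners). *A joint learner receives $\mathcal C_1,\dots,\mathcal C_k$, makes queries, and outputs $\hat h_t\in\mathcal C_t$ for every $t$. A successor learner does the same, but receives $\mathcal C_{t+1}$ only after it has output $\hat h_t$. It may query at any time and keeps all labels. In both cases the distribution and the sequence are fixed before the run, and the cost is the total number of queries.*

Joint learners are those studied in [17].

### 3.2 Translating the Query Complexity of Known Models to Successor Models

We begin with the realizable case. Here $\mathcal X$ has $n$ points, labels are binary, the loss is 0-1, and $h^*$ belongs to a known class $\mathcal H$ with $L=\log_2|\mathcal H|\ge1$. By the argument of [17, Theorem 1], learning $h^*$ itself serves every successor. The models that actually arrive may need far fewer queries, however, and the next theorem competes with that smaller number.

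**Theorem 1.** *There is a successor learner with the following property. Suppose that for the sequence $\mathcal C_1,\dots,\mathcal C_k$, some joint learner uses at most $q$ queries and makes each $\hat h_t$ $\varepsilon$-good with probability at least $11/12$, for every $h^*\in\mathcal H$. Then the successor learner makes each $\hat h_t$ $\varepsilon$-good with probability at least $3/4$, and its expected cost is $O(qL\,\mathrm{Log}(L)\,\mathrm{Log}(n))$.*

*Proof.* The learner works in phases. At the start of a phase, let $\bar h$ be the majority vote of the members of $\mathcal H$ that agree with all labels seen so far. Call $p\in\mathbb R_+^{\mathcal X}$ *sufficient* for $\mathcal C_t$ if some distribution $\pi$ on $\mathcal C_t$ satisfies
$$\pi\big(\text{not }\varepsilon\text{-good when the target is }h\big)\le\frac1{12}+\sum_{x:\,h(x)\ne\bar h(x)}p_x\qquad\text{for all }h\in\mathcal H.\tag{1}$$
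The sufficient vectors form a projection of a polyhedron, and this set is closed upward. It is therefore described by finitely many covering constraints, that is, lower bounds on linear forms with nonnegative coefficients.

Run the joint learner with answers taken from $\bar h$, stopping with arbitrary outputs if the answers contradict all of $\mathcal H$. Let $p^*_x$ be the probability that it queries $x$. Then $\sum_xp^*_x\le q$. With the same coins, this run coincides with the run on $h$ unless it queries a point where $h\ne\bar h$. Hence $p^*$ is sufficient for every $\mathcal C_t$.

For covering constraints in $n$ variables that arrive online, the algorithm of Buchbinder and Naor [6] maintains a coordinatewise nondecreasing feasible vector whose sum is within $O(\mathrm{Log}\,n)$ of the optimum. We use it to keep $p$ sufficient for the current model, with $\sum_xp_x\lesssim q\,\mathrm{Log}\,n$.

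In each phase, give every $x$ a fresh exponential threshold of rate $\kappa=12\ln(12(L+1))$, and query $x$ when $p_x$ exceeds it. If an answer differs from $\bar h$, start a new phase with the current model. Otherwise output $\hat h_t\sim\pi$.

Each new phase halves the set of consistent hypotheses, so there are at most $L+1$ phases. Given the start of a phase, the vectors $p$ that it would produce do not depend on its thresholds. Thus a phase costs $O(\kappa q\,\mathrm{Log}\,n)$ queries in expectation. For the same reason, the probability that it produces an output after the sum in (1) for $h=h^*$ has exceeded $1/12$ is at most $e^{-\kappa/12}$. Over all phases, this has probability at most $1/12$. Every other output fails with conditional probability at most $1/6$, by (1). □

The factor $L$ cannot be improved by more than logarithmic factors.

**Theorem 2.** *For every $k$ there are a class $\mathcal H$ with $L=k$ on $O(k^2)$ points, an accuracy $\varepsilon$, and a family of sequences of $k$ models such that $q\lesssim\mathrm{Log}(k)\,\mathrm{Log}\,\mathrm{Log}(k)$ for every sequence. Yet every successor learner with success probability $3/4$ per model has expected cost at least $0.18k$ for some sequence and some target.*

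*Proof.* Let $\mathcal D_X$ be uniform on $k$ equal blocks of $O(k)$ points. For each $t$, choose labelings $E_t(v)$ of block $t$, indexed by $v\in\{0,1\}^t$, whose pairwise relative distances lie in $[0.45,0.55]$. A random choice works by Hoeffding's inequality. For $b\in\{0,1\}^k$, let $h_b$ equal $E_t(b_1,\dots,b_t)$ on block $t$, and let $\mathcal H=\{h_b\}$.

Each $c\in\{0,1\}^k$ defines a sequence of models. The two hypotheses of $\mathcal C_t$ vanish outside block $t$, and on it they equal $E_t(c_{<t},0)$ and $E_t(c_{<t},1)$. Let $\varepsilon=0.2/k$. If $b_{<t}\ne c_{<t}$, both hypotheses are $\varepsilon$-good. Otherwise only the one with last bit $b_t$ is.

A joint learner for this sequence only needs the first index at which $b$ and $c$ differ. It can test whether $b_{\le t}=c_{\le t}$ with $O(\mathrm{Log}\,\mathrm{Log}\,k)$ random queries in block $t$, accurately enough for a binary search. This gives the bound on $q$.

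For a successor learner, take $c=b$ uniformly at random, and let $e_t$ indicate a mistake on model $t$. From the coins, the vector $e$ and the string of answers, we can replay the run and recover $b$ bit by bit. Given the coins and $e$, the possible answer strings are prefix-free, so their entropy is at most their expected length. Each $e_t$ has entropy at most $0.82$ bits. Hence $k\le0.82k+\mathbb E[\text{cost}]$. □

Thus a learner that exploits an assumption on the target can lose exponentially by not knowing the models. We next show that the worst-case agnostic rate loses only a logarithmic factor.

## 4 An Agnostic AL Method for Successor Models

Fix a reference predictor $g$. For a hypothesis $h$, put
$$a(x)=\ell(h(x),g(x)),\qquad b(z)=\ell(g(x),y),\qquad f(z)=\ell(h(x),y)-a(x)-b(z).$$
Then $\mathrm{err}(h)=\mathbb Ea+\mathbb Eb+\mathbb Ef$. The first term needs no labels and the second does not depend on $h$, so only $\mathbb Ef$ must be estimated. The triangle inequality places $\ell(h(x),y)$ between $(\sqrt a-\sqrt b)^2$ and $(\sqrt a+\sqrt b)^2$, which gives
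$$f^2\le4ab.\tag{2}$$
If labels are sampled at a rate proportional to $w(x)$, the variance of the importance-weighted estimate is therefore governed by $\mathbb E[ab/w]$.

Our main tool is a *label store* that keeps this quantity small. It is given a function $b:\mathcal X\times\mathcal Y\to[0,1]$ with $\mathbb Eb\le\beta$. It then receives at most $N$ *requests* in $k$ batches. A request is a pair $(a,f)$ satisfying (2), where $a:\mathcal X\to[0,1]$ and $\mathbb Ea\le\alpha$. For an accuracy $\varepsilon\in(0,1]$, a confidence $\delta\in(0,1)$ and $\alpha,\beta\in[\varepsilon,1]$, its parameters are
$$w_0=\max\{1,\alpha\beta/\varepsilon\},\qquad\rho=160\min\{\beta/\varepsilon,1/\alpha\},\qquad T=\lceil2w_0\rho\ln\rho\rceil,$$
$$u=2\ln\frac{40k(1+T)^2}{\varepsilon\delta},\quad B=2u\ln\frac{N+T}{\delta},\quad M=\frac{40B}{\varepsilon},\quad m=\frac{600}{\varepsilon}\ln\frac{2N}{\delta}.$$
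Note that $w_0\rho=160\beta/\varepsilon$.

**Algorithm 1** The Label Store

1. Draw a Poisson process $\Pi$ of examples with intensity $M\mathcal D$. Independently, draw a Poisson process $\Pi'$ of pairs $(z,v)$ with intensity $m\,\mathcal D\times\mathrm{Leb}[0,w_0+T]$. Set $w\equiv w_0$. Query a label only when a sum below first involves its point with $a(x)>0$.
2. For each request $(a,f)$ of the current batch, repeat the following *test* until it passes. Compute
$$F=\sum_{z\in\Pi}\frac{a(x)b(z)}{w(x)},\qquad\xi=\exp\Big(\frac{F-2B}{2u}\Big).$$
With probability $e^{-\xi}$ the test *passes*. Otherwise it *fires*, and $w\leftarrow w+a$. After $T$ firings in total, make no further tests.
3. At the end of the batch, answer each of its requests with
$$\hat f=\sum_{(z,v)\in\Pi':\ v\le w(x)}\frac{f(z)}{m\,w(x)}.$$

Since $w$ only increases, every label in $\Pi'$ remains in use. The learner keeps one store for each accuracy $\varepsilon_j=2^{-j}$, where $0\le j<J=\lceil\log_2(1/\varepsilon)\rceil$. The stores are independent of each other and shared by all models.

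**Algorithm 2** The Agnostic Successor Learner

**Input:** $\varepsilon,\delta$, and bounds $k$, $d\ge\max_t\ln|\mathcal C_t|$ and $\nu\ge\max_t\nu_t$.

Store $j$ has accuracy $\varepsilon_j$, confidence $\delta_j=2^{j-J}\delta/5$, and
$$N=\lfloor ke^d\rfloor,\qquad\beta_j=\min\{1,\nu+\varepsilon_j\},\qquad\alpha_j=\min\{1,4\beta_j\}.$$
When $\mathcal C_t$ arrives, set $V_{t,0}=\mathcal C_t$ and do the following for $j=0,\dots,J-1$.

1. If $t=1$, choose $g_j\in V_{1,j}$ and start store $j$ with $b(z)=\ell(g_j(x),y)$.
2. For each $h\in V_{t,j}$, form $a$ and $f$ as above with $g=g_j$, and multiply both by the indicator of $\mathrm{DIS}(V_{t,j})$. Submit the resulting requests $(a_h,f_h)$ to store $j$ as one batch.
3. Let $s(h)=\mathbb Ea_h+\hat f_h$ and $V_{t,j+1}=\{h\in V_{t,j}:s(h)\le\min s+\varepsilon_j/4\}$.

**Output:** any $\hat h_t\in V_{t,J}$.

### 4.1 Theoretical Analysis

The lower-order cost depends on the union of the disagreement regions, through
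$$\Delta=\sum_{j=0}^{J-1}2^j\,\mathcal D_X\Big(\bigcup_{t=1}^k\mathrm{DIS}\big(\mathcal C_t(2^{-j})\big)\Big)\le\frac2\varepsilon.$$

**Theorem 3.** *Let $\varepsilon,\delta\in(0,1)$, $\nu\in(0,1]$ and $\Gamma=\mathrm{Log}(k/(\varepsilon\delta))$. Consider any distribution $\mathcal D$ and any sequence of models with $\ln|\mathcal C_t|\le d$ and $\nu_t\le\nu$. With probability at least $1-\delta$, all $k$ outputs of Algorithm 2 are $\varepsilon$-good, and its total number of queries is*
$$\lesssim\ \frac{\nu^2}{\varepsilon^2}\Big(d+\mathrm{Log}\frac k\delta\Big)\,\mathrm{Log}\min\Big\{\frac1\nu,\frac\nu\varepsilon\Big\}\ +\ \Gamma(d+\Gamma)(1+\Delta).\tag{3}$$

The proof rests on the following guarantee for one store, which is proved in Section 4.2.

**Lemma 1.** *Suppose that the requests are fixed before the store draws its randomness. Let $U$ be the union of the sets $\{a>0\}$. With probability at least $1-5\delta$, every answer satisfies $|\hat f-\mathbb Ef|\le\varepsilon/8$, and the number of queries is*
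$$\lesssim M\,\mathcal D_X(U)+\frac{\alpha\beta}{\varepsilon^2}\,\ln\rho\,\ln\frac{2N}\delta.$$

*Proof of Theorem 3.* Let $h_t^*$ be a best hypothesis in $\mathcal C_t$. We show by induction on $j$ that
$$h_t^*\in V_{t,j}\subseteq\mathcal C_t(\varepsilon_j)\qquad\text{for all }t.\tag{4}$$
This is clear for $j=0$. The sets $V_{1,j},\dots,V_{k,j}$ depend only on stores $0,\dots,j-1$. Condition on these stores and assume (4). Then all requests to store $j$ are fixed. They are admissible, because $\mathbb Eb=\mathrm{err}(g_j)\le\beta_j$ and
$$\mathbb Ea_h\le\min\{1,\,2\,\mathrm{err}(h)+2\,\mathrm{err}(g_j)\}\le\alpha_j.$$

The members of $V_{t,j}$ agree outside their disagreement region, so $\mathbb Ea_h+\mathbb Ef_h-\mathrm{err}(h)$ is constant on $V_{t,j}$. By Lemma 1, with probability at least $1-5\delta_j$, each score $s(h)$ is within $\varepsilon_j/8$ of $\mathrm{err}(h)$ plus this constant. Then $h_t^*$ survives, and every survivor has excess error at most $\varepsilon_j/2$. This proves (4) for $j+1$. The total failure probability is $\sum_j5\delta_j<\delta$, and $2^{-J}\le\varepsilon$.

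It remains to add up the costs. Store $j$ has $M\lesssim2^j\Gamma(d+\Gamma)$. By (4), the first terms of Lemma 1 sum to $O(\Gamma(d+\Gamma)\Delta)$. For the second terms there are two cases.

- If $\varepsilon_j\ge\nu$, then $\alpha_j\beta_j\le16\varepsilon_j^2$ and $\rho\le320$. Such a store contributes $O(d+\Gamma)$, and there are $O(\Gamma)$ of them.
- If $\varepsilon_j<\nu$, then $\alpha_j\beta_j\le16\nu^2$ and $\rho\le320\min\{1/\nu,\nu/\varepsilon\}$. Since $\ln(2N/\delta_j)\lesssim d+\mathrm{Log}(k/\delta)+J-j$ and $\sum_{j<J}4^j(J-j)\lesssim\varepsilon^{-2}$, these stores contribute the first term of (3). □

**Remark 1.** A binary class of VC dimension $v$ can be replaced on arrival by an $(\varepsilon/2)$-cover of log-size $O(v\,\mathrm{Log}(1/\varepsilon))$ [14]. The cost becomes $\tilde O(v\nu^2/\varepsilon^2+v/\varepsilon)$. In the worst case both terms are needed even for one model [5], [13].

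**Remark 2.** For the 0-1 loss, $\mathcal C_t(2^{-j})$ lies within distance $2\nu+2^{-j}$ of $h_t^*$. Hence $\Delta\lesssim(\nu/\varepsilon+\mathrm{Log}(1/\varepsilon))\sum_t\theta_t$, where $\theta_t$ is the disagreement coefficient at scale $\nu+\varepsilon$. So the exponential savings of disagreement-based methods are kept when $\nu\lesssim\varepsilon$. The sum over models, which multiplies $\nu^2/\varepsilon^2$ in [17, Theorem 2], has left the leading term.

**Remark 3.** Suppose that the models are chosen in response to earlier outputs, but that at most $2^s$ different sequences can arise. By a union bound, Theorem 3 still applies when the algorithm is run with $\delta2^{-s}$ in place of $\delta$.

### 4.2 Analysis of the Label Store

The weight $w$ is fitted to the same sample $\Pi$ that tests it. Drawing a new sample after each of the $T\gtrsim\beta/\varepsilon$ firings would cost as much as passive learning, and so would a union bound over all possible weights. We show instead that inserting one point into $\Pi$ rarely makes the observed history much less likely. As a result, $\Pi$ cannot be depleted in any region that the history singles out.

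*Proof of Lemma 1.*

**Step 1: the tests reflect the empirical sums.** There are at most $N+T$ tests. If $F<B$, a test fires with probability at most $\xi\le e^{-B/(2u)}=\delta/(N+T)$. If $F>3B$, it passes with probability $e^{-\xi}\le1/\xi\le\delta/(N+T)$. Also,
$$\mathbb P\Big(\sum_{z\in\Pi}b(z)>2M\beta\Big)\le e^{(e-1)M\beta-2M\beta}\le e^{-B},$$
since $M\beta\ge40B$. Let $\mathcal E$ be the event that every firing has $F\ge B$, every pass has $F\le3B$, and $\sum_{z\in\Pi}b(z)\le2M\beta$. Then $\mathbb P(\mathcal E)\ge1-\delta-e^{-B}$.

**Step 2: there are fewer than $T$ firings.** We have $a/w\le1$, so $\ln(1+a/w)\ge a/(2w)$. On $\mathcal E$, each firing therefore raises the potential $\sum_{z\in\Pi}b(z)\ln(w(x)/w_0)$ by at least $B/2$. If $T$ firings occurred, then
$$TB/2\le2M\beta\ln(1+T/w_0).$$
With $\zeta=T/w_0$, this reads $\ln(1+\zeta)/\zeta\ge1/\rho$. But $\zeta\ge2\rho\ln\rho$, the function $\ln(1+\zeta)/\zeta$ is decreasing, and $1+2\rho\ln\rho<\rho^2$. This is a contradiction. On $\mathcal E$, every request thus ends with a passed test.

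**Step 3: the effect of inserting a point.** Fix a batch, and let $\omega$ be the list of test outcomes up to its end. There are finitely many possible lists. Since the requests are fixed, $\omega$ determines the function $\phi_s=ab/w\in[0,1]$ used by each test $s$. Its probability given $\Pi$ is
$$\mathcal L(\omega\mid\Pi)=\prod_{s\text{ fires}}(1-e^{-\xi_s})\prod_{s\text{ passes}}e^{-\xi_s}.$$
Inserting a point $z$ multiplies $\xi_s$ by $e^{\phi_s(z)/(2u)}$, which lies between $1$ and $1+\phi_s(z)/u$. The factors for firings do not decrease. Therefore
$$\mathcal L(\omega\mid\Pi+z)\ge\mathcal L(\omega\mid\Pi)\,e^{-R(z)/u},\qquad R(z)=\sum_{s\text{ passes}}\xi_s\phi_s(z).\tag{5}$$

We bound $R(z)$ for a fixed $z$. For $\xi\ge0$ and $\phi\in[0,1]$,
$$e^{-\xi}e^{\xi\phi/2}+(1-e^{-\xi})e^{-\phi}\le1.$$
Indeed, the left side is convex in $\phi$ and equals 1 at $\phi=0$. At $\phi=1$ the inequality follows from $1-e^{-\xi}\le2(1-e^{-\xi/2})$.

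Consequently, given $\Pi$, the quantity $\exp\big(R(z)/2-\sum_{s\text{ fires}}\phi_s(z)\big)$ evolves as a supermartingale over the tests. By $a/w\le2\ln(1+a/w)$, the sum over firings telescopes to at most $2\ln(1+T)$. Markov's inequality gives
$$\mathbb P(R(z)>u)\le(1+T)^2e^{-u/2}=\frac{B\delta}{Mk}.\tag{6}$$

**Step 4: the fitted weight generalizes.** Let $w$ now be the weight at the end of the batch. Among the functions $ab/w$ for the requests of this batch, let $\phi_\omega$ be the first with the largest mean under $\mathcal D$. It is determined by $\omega$. Call $\omega$ *bad* if $\int\phi_\omega\,d\mathcal D>\varepsilon$. Define
$$F_\omega=\sum_{z\in\Pi}\phi_\omega(z),\qquad\psi(F)=\min\{1,e^{3B-F}\},\qquad A=\mathbb E\big[\mathbb I[\omega\text{ bad}]\,\psi(F_\omega)\big].$$
On $\mathcal E$, the corresponding request passed a test and $w$ has only increased since then, so $F_\omega\le3B$. Hence $\mathbb P(\mathcal E\text{ and }\omega\text{ bad})\le A$.

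The Mecke formula [21, Theorem 4.1] states that, for every measurable $G\ge0$,
$$\mathbb E\sum_{z\in\Pi}G(z,\Pi)=M\int\mathbb E\,G(z,\Pi+z)\,d\mathcal D(z).$$
Apply it to
$$G(z,\Pi)=\sum_{\omega\text{ bad}}\mathcal L(\omega\mid\Pi)\,\phi_\omega(z)\,\psi(F_\omega(\Pi)).$$
The left side equals $\mathbb E[\mathbb I[\omega\text{ bad}]F_\omega\psi(F_\omega)]$. Since $F\psi(F)\le4B\psi(F)+4Be^{-B}$ for all $F\ge0$, it is at most $4BA+4Be^{-B}$.

On the right side, the insertion raises $F_\omega$ by at most 1, so it lowers $\psi$ by a factor of at most $e$. By (5) and (6), the right side is at least
$$e^{-2}M\int\mathbb E\Big[\mathbb I[\omega\text{ bad}]\,\phi_\omega(z)\,\psi(F_\omega)\,\mathbb I[R(z)\le u]\Big]d\mathcal D(z)\ \ge\ e^{-2}\Big(40BA-\frac{B\delta}k\Big).$$
Since $40e^{-2}>5$, comparing the two sides gives $A\le4e^{-B}+\delta/k$.

We sum over the $k$ batches and use $e^{-B}\le\delta/(40k)$. With probability at least $1-3\delta$, every request then satisfies
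$$\int\frac{ab}{w}\,d\mathcal D\le\varepsilon\tag{7}$$
for the weight $w$ at the end of its batch.

**Step 5: accuracy and cost.** The weights are independent of $\Pi'$, so we condition on them. Each $\hat f$ is a Poisson sum with mean $\mathbb Ef$. By (2) and (7), its terms have absolute value at most $2/m$ and its variance is at most $4\varepsilon/m$. Bernstein's inequality gives
$$\mathbb P\big(|\hat f-\mathbb Ef|>\varepsilon/8\big)\le2e^{-m\varepsilon/600}=\delta/N.$$

Only points in $U$ are queried. Their number in $\Pi$ is Poisson with mean $M\mathcal D_X(U)$. Given the final $w$, their number in $\Pi'$ with $v\le w(x)$ is Poisson with mean at most
$$m\big(w_0\mathcal D_X(U)+T\alpha\big)\lesssim M\mathcal D_X(U)+\frac{m\alpha\beta}{\varepsilon}\ln\rho.$$
A Poisson variable with mean $\mu$ exceeds $2\mu+\ln(2/\delta)$ with probability at most $\delta/2$. This gives the stated cost, and the failure probabilities sum to at most $5\delta$. □

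### 4.3 A Matching Lower Bound

The logarithm in the leading term of (3) is necessary. In the construction below, each generation of models halves the region in which the positive labels can lie. Half of the labels bought so far then become useless.

**Theorem 4.** *Consider binary classification with an integer $d\ge1$, $\nu\le1/2$ and $\varepsilon\le\nu/88$. There are a marginal $\mathcal D_X$ and a number $k\le2/\nu$ with the following property. Suppose that a successor learner makes at most $\Lambda$ queries, and makes each $\hat h_t$ $\varepsilon$-good with probability at least $3/4$ for every deterministic target and every sequence of $k$ models with $|\mathcal C_t|\le2^d$ and $\nu_t\le\nu$. Then*
$$\Lambda\gtrsim\frac{\nu^2}{\varepsilon^2}\,d\ \mathrm{Log}\min\Big\{\frac1\nu,\frac\nu\varepsilon\Big\}.$$

*Proof.* Let $\mu=\nu/2$ and $r=\lfloor\log_2\min\{1/\nu,\nu/(88\varepsilon)\}\rfloor$. For $0\le j\le r$, put $K_j=2^{r-j}$ and $\gamma_j=11K_j\varepsilon/\mu$. Then $\sum_j\gamma_j\le1/2$. Let $\mathcal D_X$ be uniform on a large finite set.

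**The instance.** Draw independent uniform signs $\sigma_{j,c}$ for $0\le j\le r$ and $1\le c\le dK_j$. Then treat the points independently, as follows.

- A point joins $S_0$ with probability $2^r\mu$, and a point of $S_{j-1}$ joins $S_j$ with probability $1/2$.
- For each $j$, it receives a uniform index $c_j(x)\in\{1,\dots,dK_j\}$ and a uniform sign $s_j(x)$.
- Its label is 0 outside $S_r$. Inside $S_r$, its label is drawn once, and equals 1 with probability $\frac12\big(1+\sum_j\gamma_j\sigma_{j,c_j(x)}s_j(x)\big)$.

The models arrive in stages $j=0,\dots,r$. In stage $j$, split the indices into $K_j$ groups of size $d$. Each group $I$ gives one model. Its hypotheses, indexed by $\hat\sigma\in\{\pm1\}^I$, are the indicators of
$$\{x\in S_j:\ c_j(x)\in I,\ s_j(x)=\hat\sigma_{c_j(x)}\}.$$
There are $\sum_jK_j\le2/\nu$ models. Given $\sigma$, the expected error of such a hypothesis is
$$\mu-\frac{\mu}{2dK_j}\sum_{c\in I}(1+\gamma_j\sigma_{j,c}\hat\sigma_c),$$
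so each wrong sign costs $11\varepsilon/d$.

If the domain is large enough, then with probability at least $0.99$ all errors are within $\varepsilon/20$ of these values. In that case every $\nu_t\le\nu$, and an $\varepsilon$-good output has at most $d/10$ wrong signs. Thus the expected fraction of wrong signs in each stage is at most $0.1+0.25+0.01=0.36$.

**Labels needed in $S_r$.** Let $Z_j$ be the number of distinct points of $S_r$ queried by the end of stage $j$. Let $\mathbb P_\sigma$ be the joint law, given $\sigma$, of all the $S_i,c_i,s_i$ and of the run up to that time.

Flipping $\sigma_{j,c}$ affects only the labels of points in $S_r$ with $c_j(x)=c$. It moves their means by $\gamma_j$ within $[1/4,3/4]$. By the chain rule, the KL divergence between $\mathbb P_\sigma$ and the flipped law is at most $6\gamma_j^2$ times the expected number of such points queried.

The total variation distance between these laws, averaged over $\sigma$ and $c$, must be at least $1-2(0.36)=0.28$. The inequalities of Pinsker and Jensen give $0.28^2\le3\gamma_j^2\,\mathbb EZ_j/(dK_j)$. Hence
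$$\mathbb EZ_j\ge Q/K_j,\qquad Q=c_0d\nu^2/\varepsilon^2,$$
for an absolute constant $c_0>0$.

**The cost of finding them.** The models of stages $0,\dots,i$ do not depend on $S_{i+1},\dots,S_r$, and the points are independent given $\sigma$. A new query in stage $i$ therefore lands in $S_r$ with conditional probability at most $1/K_i$. If $q_i$ is the expected number of queries in stage $i$, then $\mathbb EZ_j\le\sum_{i\le j}q_i/K_i$. It follows that
$$\sum_{i\le j}2^{i-j}q_i\ge Q\qquad\text{for every }j.$$
Summing over $j$ gives $2\Lambda\ge(r+1)Q$. □

**Remark 4.** Let $\delta=1/4$ and $2/\nu\le k\le e^{O(d)}$. Theorems 3 and 4 show that, for all small enough $\varepsilon$, the worst-case query complexity of successor models is $\Theta(d\nu^2\varepsilon^{-2}\,\mathrm{Log}(1/\nu))$.

A joint learner avoids the logarithm as $\varepsilon\to0$. The known binary hypotheses cut $\mathcal X$ into finitely many cells. A number of labels independent of $\varepsilon$ suffices to discard the hypotheses of error above $2\nu$, to choose $g$ among the rest, and to bound its error rate on each cell by a function $\bar b$ with $\mathbb E\bar b\le3\nu$. Then $w=1+4\nu\bar b/\varepsilon$ satisfies (7) for all remaining hypotheses, and Step 5 uses $O(d\nu^2/\varepsilon^2)$ labels. So the factor $\mathrm{Log}(1/\nu)$ is due to not knowing the models, and not to their number.

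## 5 A Leverage-score-based Method for Regression

For least squares we can compare with the best joint learner on every sequence and determine the exact constant. Let $\mathcal X$ be finite, with $\mathcal D_X(x)>0$ everywhere. Each query at $x$ returns a fresh label in $[-1,1]$ from an arbitrary unknown distribution.

Model $t$ is a linear space of functions, such as a linear layer on its own backbone. If $e_{t,1},e_{t,2},\dots$ is an orthonormal basis of it in $L^2(\mathcal D_X)$, its leverage score is $\tau_t(x)=\sum_ie_{t,i}(x)^2$. The model arrives with a number $c_t>0$. A learner is *valid* if, for every label distribution, the expected excess squared loss of $\hat h_t$ is at most $c_t\varepsilon$. Its cost is the worst-case expected number of queries.

With $a_t=\tau_t/c_t$ and the convention $0/0=0$, define
$$\mathrm{OPT}=\inf\big\{\mathbb Ep:\ p\ge0,\ \mathbb E[a_t/p]\le1\text{ for all }t\big\},$$
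where the expectations are over $x\sim\mathcal D_X$.

Our rule samples at rate $p_t/\varepsilon$, where
$$p_t(x)=\Big(\sum_{s\le t}\lambda_sa_s(x)\Big)^{1/2}\tag{8}$$
and $\lambda_t\ge0$ is the smallest number for which $\mathbb E[a_t/p_t]\le1$. Each model thus casts a vote, weighted by how much the stored labels fall short for it. Earlier votes are never revised.

**Theorem 5.** *The following hold, with $o(1)$ referring to $\varepsilon\to0$.*

*(a) Rule (8) gives a valid successor learner of cost at most $2\,\mathrm{OPT}/\varepsilon$, for every sequence and every $\varepsilon$.*

*(b) For every sequence, the least cost of a valid joint learner is $(1-o(1))\,\mathrm{OPT}/\varepsilon$.*

*(c) Let $H_k=\sum_{i\le k}1/i$, and let $\mathcal D_X$ be uniform on $k$ points. Every valid successor learner has cost at least $(2-2/H_k-o(1))\,\mathrm{OPT}/\varepsilon$ on some sequence of $k$ one-dimensional models.*

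*Proof.* (a) Since $p_t$ is nondecreasing in $t$, we can maintain a growing Poisson sample with intensity $(p_t/\varepsilon)\mathcal D$. Estimate the coefficient of $e_{t,i}$ by the sum of $\varepsilon\,y\,e_{t,i}(x)/p_t(x)$ over the sample. These estimates are unbiased. Their variances sum to $\varepsilon\,\mathbb E[\tau_ty^2/p_t]\le c_t\varepsilon$, so the learner is valid.

Let $p_0=0$. If $\lambda_t>0$, then $\mathbb E[a_t/p_t]=1$, and hence
$$\mathbb Ep_t-\mathbb Ep_{t-1}=\mathbb E\frac{\lambda_ta_t}{p_t+p_{t-1}}\ge\frac{\lambda_t}2.$$
Thus $\sum_t\lambda_t\le2\,\mathbb Ep_k$. For every feasible $p$, the Cauchy–Schwarz inequality gives
$$(\mathbb Ep_k)^2\le\mathbb Ep\cdot\mathbb E[p_k^2/p]\le\mathbb Ep\cdot\sum_t\lambda_t\le2\,\mathbb Ep\cdot\mathbb Ep_k.$$
Therefore $\mathbb Ep_k\le2\,\mathrm{OPT}$.

(b) The estimator in (a), used with an optimal $p$, gives the upper bound. For the lower bound, let $K=\varepsilon^{-1/2}>1$. Let the labels be $\pm1$ with means $\eta_x$, where the numbers $(1+\eta_x)/2$ are independent $\mathrm{Beta}(\frac{K-1}2,\frac{K-1}2)$ variables. Then $\mathbb E\eta_x^2=1/K$.

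Let $N_{t,x}$ count the queries at $x$ made before $\hat h_t$ is output. Under any adaptive rule, the posterior at that time is a product of Beta laws. If $\bar\eta_x$ is the posterior mean, the expected posterior variance of $\eta_x$ is
$$\mathbb E\frac{1-\bar\eta_x^2}{N_{t,x}+K}\ge\frac{\big(\mathbb E\sqrt{1-\bar\eta_x^2}\big)^2}{\mathbb EN_{t,x}+K}\ge\frac{(1-1/K)^2}{\mathbb EN_{t,x}+K}.$$
The expected excess loss is at least the sum over $x$ of $\mathcal D_X(x)^2\tau_t(x)$ times this quantity. Validity therefore forces $\mathbb E[a_t/\tilde p_t]\le1$ for
$$\tilde p_t(x)=\frac{\varepsilon\,(\mathbb EN_{t,x}+K)}{(1-1/K)^2\,\mathcal D_X(x)}.$$
The functions $\tilde p_t$ are nondecreasing in $t$, so $\mathbb E\tilde p_k\ge\mathrm{OPT}$. Finally,
$$\varepsilon\cdot\text{cost}\ge(1-\sqrt\varepsilon)^2\,\mathbb E\tilde p_k-|\mathcal X|\sqrt\varepsilon.\tag{9}$$

(c) For a successor learner, $\tilde p_t$ is a deterministic function of the first $t$ models. We can therefore build a fixed sequence against it. Start with $S=\mathcal X$. When $|S|=i$, present the span of the indicator of $S$, with $c_t=(i+1)/2$. The constraint on $\tilde p_t$ becomes
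$$\sum_{x\in S}\frac1{\tilde p_t(x)}\le\frac{i(i+1)}2.$$
Some $x_i\in S$ thus has $\tilde p_t(x_i)\ge2/(i+1)$. Remove it from $S$ and continue. At the end, $\mathbb E\tilde p_k\ge(2H_k-2)/k$. On the other hand, $p(x_i)=1/i$ satisfies all $k$ constraints, so $\mathrm{OPT}\le H_k/k$. The claim follows from (9). □

**Remark 5.** The constant 2 is that of Knopp's inequality for running harmonic means [20], and the sequence $1/i$ in (c) is the one that shows that inequality to be sharp.

## 6 Conclusion

We studied active learning for target models that are unknown when the labeling begins. In the agnostic case, one growing set of actively queried labels trains exponentially many successor models at nearly the worst-case cost of one. The leading term grows by a factor of order $\log(1/\nu)$, and this is optimal. Compared with the best joint learner for each sequence, the loss is a factor 2 for least squares, and about $\log|\mathcal H|$ when the target is assumed to lie in $\mathcal H$.

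Two questions remain open. One is whether the agnostic rate survives when every successor may depend freely on the earlier outputs, as in architecture search. The other is whether the tests of the label store can be carried out by a training oracle, without enumerating hypotheses.

## References

[1] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In *International Conference on Machine Learning*, 2014.

[2] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. In *ACM Symposium on Theory of Computing*, 2019.

[3] M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *Journal of Computer and System Sciences*, 75(1):78–89, 2009.

[4] J. Bethel. Sample allocation in multivariate surveys. *Survey Methodology*, 15, 1989.

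[5] A. Beygelzimer, S. Dasgupta, and J. Langford. Importance weighted active learning. In *International Conference on Machine Learning*, 2009.

[6] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2):270–286, 2009.

[7] C. M. Cassel, C.-E. Särndal, and J. H. Wretman. Some results on generalized difference estimation and generalized regression estimation for finite populations. *Biometrika*, 63(3), 1976.

[8] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research*, 12, 2011.

[9] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. In *Advances in Neural Information Processing Systems*, 2015.

[10] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

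[11] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[12] S. Hanneke. Agnostic active learning is always better than passive learning. In *Advances in Neural Information Processing Systems*, 2025.

[13] S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

[14] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

[15] T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. In *Conference on Computational Learning Theory*, 1995.

[16] S.-J. Huang, Y. Li, Y. Sun, and Y.-P. Tang. One-shot active learning based on Lewis weight sampling for multiple deep models. In *International Conference on Learning Representations*, 2024.

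[17] S.-J. Huang, Y. Li, and Y.-P. Tang. Active learning for multiple target models. Extended version of the paper by Y.-P. Tang and S.-J. Huang in *Advances in Neural Information Processing Systems*, 2022.

[18] T.-K. Huang, A. Agarwal, D. Hsu, J. Langford, and R. E. Schapire. Efficient and parsimonious agnostic active learning. In *Advances in Neural Information Processing Systems*, 2015.

[19] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *Conference on Learning Theory*, 2021.

[20] K. Knopp. Über Reihen mit positiven Gliedern. *Journal of the London Mathematical Society*, 3, 1928.

[21] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[22] D. Lowell, Z. C. Lipton, and B. C. Wallace. Practical obstacles to deploying active learning. In *EMNLP-IJCNLP*, pages 21–30, 2019.

[23] R. A. Meyer and C. Musco. The statistical cost of robust kernel hyperparameter tuning. In *Advances in Neural Information Processing Systems*, 2020.

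[24] K. Tomanek and K. Morik. Inspecting sample reusability for active learning. In *Active Learning and Experimental Design Workshop*, 2011.

[25] C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. In *Conference on Learning Theory*, 2025.

[26] T. Zrnic and E. J. Candès. Active statistical inference. In *International Conference on Machine Learning*, 2024.
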